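# On the Value of Keeping the Sketching Matrix in Schatten Norm Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kong–Valiant estimator of the Schatten $2p$-norm multiplies a matrix with $d$ columns by $n$ Gaussian vectors and then uses only the products. We ask what is gained by also using the vectors, and we answer with exact constants as $p\to\infty$. The best approximation factor for the squared spectral norm is $1+\sqrt{d/n}$ when the vectors are discarded, and half of that when they are kept. In the second case, consistent estimation of the $2p$-th power of the Schatten $2p$-norm has a sharp threshold at $n=d/(2d^{1/p}-1)^2$. The improved limits are attained by explicit estimators, and no adaptive choice of the vectors can beat them.

## 1. Introduction

Let $B$ be a real matrix with $d$ columns, and let $\mathbf S=B^\top B$ have eigenvalues $\lambda_1,\dots,\lambda_d$. The Schatten norms of the two matrices are related by
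$$\|B\|_{2p}^2=\|\mathbf S\|_p=\big(\operatorname{Tr}\mathbf S^p\big)^{1/p},$$
and $p=\infty$ gives the spectral norm. Let $\mathbf X$ be an $n\times d$ matrix of independent standard normal entries. Building on [11], Kong and Valiant [10] estimate $\operatorname{Tr}\mathbf S^p$ from the sketch $B\mathbf X^\top$ by
$$V_n^p=\binom np^{-1}\sum_{i_1<\dots<i_p}\ \prod_{\ell=1}^p(\mathbf X\mathbf S\mathbf X^\top)_{i_\ell i_{\ell+1}},\qquad i_{p+1}=i_1 .$$
Their variance bound carries a factor $2^{12p}p^{6p}$. Horesh, Kalantzis, Lu and Nowicki [9] give a bound on the relative variance whose main term has size $d^{-2}(1+3pd/n)^p$. Chu and Cortinovis [4] give bounds adapted to decaying singular values.

In the statistical problem of [10], the matrix $\mathbf X$ is unobserved. In sketching, the user generates $\mathbf X$, and yet $V_n^p$ looks only at $B\mathbf X^\top$. How much is lost by forgetting $\mathbf X$?

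The main result of this paper is an exact answer in terms of
$$\theta=\tfrac12\Big(1+\sqrt{d/n}\Big),\qquad n\le d .$$
We study an unbiased estimator $H_p$ that uses $\mathbf X$ and whose variance never exceeds that of $V_n^p$. Theorem 1 bounds its relative variance by $C(p^9\theta^{2p}/d^2+p^3/n)$. Theorem 2 shows that the base $\theta$ is the right one: as $p,d\to\infty$, the number of products $v\mapsto Bv$ needed to estimate $\operatorname{Tr}\mathbf S^p$ consistently is
$$(1+o(1))\,\frac{d}{(2d^{1/p}-1)^2},$$
even for adaptive algorithms. Theorem 3 shows that the optimal approximation factor for $\|B\|_{2p}^2$ from $n$ products is asymptotic to $\max\{1,\theta d^{-1/p}\}$. By Theorem 4, forgetting $\mathbf X$ replaces $\theta$ by exactly $2\theta$.

For instance, when $p=\log_2d$, the threshold is $d/9$ products, whereas every estimator that forgets $\mathbf X$ needs $(1-o(1))d$. With $d/4$ products, the spectral norm can be located within a factor $\sqrt{3/2}$, against $\sqrt3$ without $\mathbf X$. The sharp constants refer to success probability tending to one, and we do not claim them for bounded $p$.

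Two observations drive the proofs. First, $H_p$ is at least as good as the cycle estimator built from $\mathbf S-cI$, for every $c$ at once (Section 3). Second, the identity matrix is no longer the hard instance. It is replaced by a projection of rank about $(d-\sqrt{nd})/2$, in which any eigenvalue below $(1-\eta)\theta$ can be hidden (Section 4.2).

Earlier lower bounds give orders of magnitude: $d^{1-2/p}$ non-adaptive products for fixed $p$ [11], and a factor of order $\sqrt{d/n}$ for the squared spectral norm [12]. For adaptive products, [8] proves an $\Omega(\varepsilon^{-2})$ bound at accuracy $\varepsilon$. Unbiased statistics of a randomly compressed matrix were introduced in the unitary case by Di Nardo, McCullagh and Senato [5], and $H_p$ is an orthogonal analogue of theirs. Limiting spectral densities are recovered from compressions in [1]. For $p=1$, the gain from shifting is the known advantage of spherical over Gaussian test vectors; see [7]. Orthogonal decompositions like the one in Section 4.1 are used for quantum moment estimators in [3]. The number $2\theta$ is the spike threshold of [2], and the lower bound in Theorem 4 is due to [15] when $n\asymp d$. To our knowledge, the sharp constants for a known or adaptively chosen sketch are new.

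## 2. Preliminaries and Notations

We assume $\mathbf S\ne0$ and, unless stated otherwise, $n\le d$. We write $S_k=\operatorname{Tr}\mathbf S^k$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The rows of $\mathbf X$ are $X_i^\top$, and $C$ denotes absolute constants. Chi-square variables appearing in one formula are independent. A sequence of laws $P_d$ is *contiguous* to $P_d'$ if $P_d'(E_d)\to0$ implies $P_d(E_d)\to0$.

Let the columns of $Q\in\mathbb R^{d\times n}$ be a uniformly random orthonormal basis of the row space of $\mathbf X$, and put
$$A=Q^\top\mathbf SQ,\qquad \mathbf X=RQ^\top .$$
Then $Q$ is Haar distributed and independent of $R$, and the law of $R$ is invariant under right multiplication by $O(n)$. The eigenvalues of $A$ are those of $(\mathbf X\mathbf X^\top)^{-1}\mathbf X\mathbf S\mathbf X^\top$, so they can be computed from $\mathbf X$ and $B\mathbf X^\top$.

For a partition $\mu$, let $Z_\mu$ be the zonal polynomial, normalized as the Jack polynomial $J^{(2)}_\mu$. We use the following facts from [13, VI.10 and VII.2] and [14, Theorem 7.2.5].

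1. The $Z_\mu$ with at most $n$ parts form a basis of the $O(n)$-invariant polynomials of a symmetric $n\times n$ matrix.
2. Setting every power sum equal to $x$ turns $Z_\mu$ into $[x]_\mu=\prod_{(i,j)\in\mu}(x+2j-i-1)$.
3. In the Jack inner product, distinct products of power sums are orthogonal, and the $p$-th power sum has squared norm $2p$. The $Z_\mu$ are also orthogonal, with squared norm $\operatorname{hook}(2\mu)$, the product of the hook lengths of $2\mu$.
4. If $\mu$ has at most $n$ parts, then $\mathbb E Z_\mu(A)=Z_\mu(\mathbf S)\,[n]_\mu/[d]_\mu$.

By fact 2, the coefficient of the $p$-th power sum in $Z_\mu$, for $\mu\vdash p$, is the coefficient of $x$ in $[x]_\mu$. Fact 3 then gives
$$S_p=\sum_{\mu\vdash p}c_\mu Z_\mu(\mathbf S),\qquad c_\mu=\frac{2p}{\operatorname{hook}(2\mu)}\prod_{(i,j)\in\mu\setminus\{(1,1)\}}(2j-i-1).$$

**Definition 1.** For $1\le p\le n$, let
$$H_p=\sum_{\mu\vdash p}c_\mu\frac{[d]_\mu}{[n]_\mu}Z_\mu(A).$$

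Fact 4 gives $\mathbb EH_p=S_p$. The coefficient $c_\mu$ vanishes if $\mu$ contains the cell $(3,2)$. Only $O(p^3)$ partitions of size at most $p$ avoid this cell, and they are closed under taking subpartitions. The branching rule for Jack polynomials [13, VI.10], which adds one variable at a time, therefore evaluates $H_p$ from the eigenvalues of $A$ in $\operatorname{poly}(n,p)$ arithmetic operations.

**Example 1.** For $p=2$,
$$H_2=\frac{d(d+2)}{3n(n+2)}\big(\operatorname{Tr}^2A+2\operatorname{Tr}A^2\big)-\frac{d(d-1)}{3n(n-1)}\big(\operatorname{Tr}^2A-\operatorname{Tr}A^2\big).$$
If $\mathbf S=I_d$, then $H_2=d$ with no error.

## 3. Shift Lemma

Fix $c\in\mathbb R$. Let $W_0=d$, and for $1\le k\le n$ let
$$W_k=\frac1{(n)_k}\sum_{\sigma}\operatorname{Tr}\prod_{\ell=1}^k\Big(X_{\sigma_\ell}X_{\sigma_\ell}^\top(\mathbf S-cI)\Big),$$
where $\sigma$ runs over all sequences of $k$ distinct elements of $\{1,\dots,n\}$. Since $\mathbb EW_k=\operatorname{Tr}(\mathbf S-cI)^k$, the statistic
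$$U_{p,c}=\sum_{k=0}^p\binom pk c^{p-k}W_k$$
is unbiased for $S_p$. For $c=0$ it is a function of $B\mathbf X^\top$ alone.

**Lemma 1.** *For $p\le n$ and all $\mathbf S$ and $c$, we have $\operatorname{Var}H_p\le\operatorname{Var}U_{p,c}$ and $\operatorname{Var}H_p\le\operatorname{Var}V_n^p$.*

*Proof.* Let $U$ be either statistic. It is a polynomial in the entries of $\mathbf X\mathbf S\mathbf X^\top=RAR^\top$ and $\mathbf X\mathbf X^\top=RR^\top$. By the invariance of $R$, the conditional expectation $\mathbb E[U\mid Q]$ is an $O(n)$-invariant polynomial in $A$ whose coefficients do not depend on $\mathbf S$.

Write $\mathbb E[U\mid Q]-H_p=\sum_\mu e_\mu Z_\mu(A)$, over partitions with at most $n$ parts. Taking expectations gives $\sum_\mu e_\mu Z_\mu(\mathbf S)[n]_\mu/[d]_\mu=0$ for all $\mathbf S\succeq0$. Since $[n]_\mu>0$, every $e_\mu$ is zero. Hence $H_p=\mathbb E[U\mid Q]$, and Jensen's inequality applies. ∎

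The shift $c$ enters only the analysis, so it may be chosen with full knowledge of $\mathbf S$.

## 4. Structure of the Variance and Likelihood Calculations

### 4.1. Calculation of the variance of $U_{p,c}$

Let $\Delta_i=X_iX_i^\top-I$, and let $h_k$ be the complete homogeneous symmetric polynomial of degree $k$. By rotation invariance we take $\mathbf S$ diagonal. For $\mathbf j=(j_1,\dots,j_q)\in\{1,\dots,d\}^q$, with $j_0=j_q$, define
$$\kappa(\mathbf j)=h_{p-q}(\lambda_{j_1},\dots,\lambda_{j_q})\prod_{\ell=1}^q(\lambda_{j_\ell}-c),\qquad \Phi_q(\Delta_1,\dots,\Delta_q)=\sum_{\mathbf j}\kappa(\mathbf j)\prod_{\ell=1}^q(\Delta_\ell)_{j_{\ell-1}j_\ell}.$$

**Lemma 2.** *With $\sigma$ running over sequences of $q$ distinct indices,*
$$U_{p,c}-S_p=\sum_{q=1}^p\frac{p}{q\,(n)_q}\sum_\sigma\Phi_q(\Delta_{\sigma_1},\dots,\Delta_{\sigma_q}).$$

*Proof.* Put $T=\mathbf S-cI$, with diagonal entries $t_j$, and substitute $X_iX_i^\top=I+\Delta_i$ in $W_k$. A $q$-subset of a cycle of length $k$, with one marked element, is the same as a starting position together with a composition of $k$ into $q$ positive parts. So the terms of $W_k$ with $q\ge1$ factors $\Delta$ sum to
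$$\frac{k}{q\,(n)_q}\sum_\sigma\ \sum_{\substack{k_1+\dots+k_q=k\\k_\ell\ge1}}\operatorname{Tr}\big(\Delta_{\sigma_1}T^{k_1}\cdots\Delta_{\sigma_q}T^{k_q}\big).$$
In the inner sum, the coefficient attached to $\mathbf j$ is $t_{j_1}\cdots t_{j_q}h_{k-q}(t_{j_1},\dots,t_{j_q})$. The last factor is the divided difference of $x^{k-1}$ at $t_{j_1},\dots,t_{j_q}$. Finally,
$$\sum_k\binom pkc^{p-k}kx^{k-1}=p(x+c)^{p-1},$$
and the divided difference of this polynomial is $p\,h_{p-q}(\lambda_{j_1},\dots,\lambda_{j_q})$. ∎

**Lemma 3.** *Choose any numbers $\omega_j>\lambda_j$, and put*
$$a_j=\Big(\frac{\lambda_j-c}{\omega_j-\lambda_j}\Big)^2,\qquad \rho=\frac{\sum_ja_j+2p\max_ja_j}{n-p+1}.$$
*Then*
$$\operatorname{Var}U_{p,c}\le\frac{2p^2}{n}\,(1+\rho+\dots+\rho^{p-1})\sum_j(\lambda_j-c)^2\omega_j^{2p-2}.$$

*Proof.* Terms in Lemma 2 with different index sets are uncorrelated. Hence
$$\operatorname{Var}U_{p,c}=\sum_{q=1}^p\frac{p^2}{q^2(n)_q}\sum_{\pi}\mathbb E\big[\Phi_q(\Delta_1,\dots,\Delta_q)\,\Phi_q(\Delta_{\pi(1)},\dots,\Delta_{\pi(q)})\big],$$
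where $\pi$ runs over permutations. Expand the two factors over $\mathbf j$ and $\mathbf j'$, and use $\mathbb E[\Delta_{ab}\Delta_{a'b'}]=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$.

Fix $\mathbf j$ and regard the $q$ pairs $(j_{\ell-1},j_\ell)$ as distinguishable dominoes. A choice of $\pi$ and of one Kronecker term for each $\Delta_\ell$ is an arrangement of the dominoes in a row, each with an orientation. It contributes only if touching ends carry equal labels, where the last end touches the first. In that case $\mathbf j'$ is determined and is a rearrangement of $\mathbf j$, so the contribution is $\kappa(\mathbf j)^2$.

The touching ends form a perfect matching of the $2q$ ends. This matching, the first domino and its orientation determine the arrangement. The number of matchings that pair equal labels is $w(\mathbf j)=\prod_i(2m_i-1)!!$, where $m_i$ is the multiplicity of $i$ in $\mathbf j$. So at most $2q\,w(\mathbf j)$ arrangements contribute, and
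$$\operatorname{Var}U_{p,c}\le\sum_{q=1}^p\frac{2p^2}{q\,(n)_q}\sum_{\mathbf j}w(\mathbf j)\kappa(\mathbf j)^2. \tag{1}$$

At the cost of a factor $q$, assume that $\omega=\omega_{j_1}$ is the largest of the $\omega_{j_\ell}$. The eigenvalues are nonnegative, so
$$h_{p-q}(\lambda_{j_1},\dots,\lambda_{j_q})\le h_{p-q}(\omega,\lambda_{j_2},\dots,\lambda_{j_q})\le\omega^{p-q}\prod_{\ell\ge2}\frac1{1-\lambda_{j_\ell}/\omega}\le\omega^{p-1}\prod_{\ell\ge2}\frac1{\omega_{j_\ell}-\lambda_{j_\ell}}.$$
Thus $\kappa(\mathbf j)^2\le(\lambda_{j_1}-c)^2\omega_{j_1}^{2p-2}\prod_{\ell\ge2}a_{j_\ell}$.

Appending the label $i$ to a sequence multiplies $w$ by $1+2m_i$. Each of the sums over $j_q,\dots,j_2$ therefore contributes a factor of at most $\sum_ja_j+2p\max_ja_j$. Insert this in (1) and use $(n)_q\ge n(n-p+1)^{q-1}$. ∎

We now specialize the $\omega_j$. For an integer $K\ge2$ and $r\in(0,1]$, put
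$$\gamma=r,\qquad u_0=\frac{2r}{1+r},\qquad \varphi(u)=\frac{(u-\gamma)^2}{\max\{1-u,\ u/K\}^2}\quad(u\ge0). \tag{2}$$
We give $\gamma$ its own name because Theorem 4 takes $\gamma=0$. We will use
$$u_0\le\min\{1,2r\},\qquad \varphi(u)\le(K+1)^2,\qquad \varphi(u)\le r^2+(K+1)^2u^2\,\mathbf 1_{\{u>u_0\}}. \tag{3}$$
To check these, note that the maximum in (2) is at least $\max\{1,u\}/(K+1)$, while $|u-\gamma|\le\max\{1,u\}$. Moreover, $|u-\gamma|\le r(1-u)$ on $[0,u_0]$, and $|u-\gamma|\le u$ for $u>u_0\ge\gamma$.

**Lemma 4.** *Let $n\ge K^4$ and $\omega>0$, and suppose that $\sum_j\varphi(\lambda_j/\omega)\le(1+1/K)n$. Then for $1\le k\le K$,*
$$\operatorname{Var}H_k\le\operatorname{Var}U_{k,\gamma\omega}\le CK^3\Big(\omega^{2k}+\frac1n\sum_{j:\,(1+1/K)\lambda_j>\omega}\lambda_j^{2k}\Big).$$

*Proof.* Apply Lemmas 1 and 3 with $c=\gamma\omega$ and $\omega_j=\max\{\omega,(1+1/K)\lambda_j\}$. Then $a_j=\varphi(\lambda_j/\omega)\le(K+1)^2$. So $\rho\le1+C/K$, and the geometric sum is at most $CK$.

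If $\omega_j=\omega$, then $(\lambda_j-c)^2\omega_j^{2k-2}\le a_j\omega^{2k}$, and the $a_j$ sum to at most $2n$. Otherwise $\lambda_j>\omega/2\ge c/2$, and the same quantity is at most $e^2\lambda_j^{2k}$. ∎

### 4.2. Calculation of the likelihood of a hidden eigenvalue

Let $m\ge1$, $n+m\le d$, $t\ge1$ and $N=d+1$. We compare two random inputs $B=O_1\Sigma^{1/2}O_2$, where $O_1,O_2\in O(d)$ are independent and Haar distributed.

- *Null input.* $\Sigma$ is the leading $d\times d$ block of an independent, uniformly random projection of rank $m$ in $\mathbb R^N$. Thus $\|\mathbf S\|_\infty\le1$.
- *Spiked input.* $\Sigma=\operatorname{diag}(t,1,\dots,1,0,\dots,0)$ has rank $m$. Thus $\|\mathbf S\|_\infty=t$.

Consider the singular values of the first $n$ columns of $B$, omitting those forced to be zero. For the null input they are distributed as the singular values of the $n\times m$ corner $G$ of a Haar matrix in $O(N)$. Call this law $P_*$, and let $\Pi_\xi$ be its conditional version given $|Ge_1|^2=\xi$.

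For the spiked input they are distributed as the singular values of $G_0\Lambda^{1/2}$. Here $G_0$ is the $n\times m$ corner of a Haar matrix in $O(d)$, and $\Lambda=I_m+(t-1)vv^\top$ for an independent uniform unit vector $v$. Call this law $P_t$. The next identity reduces the difference between the two laws to one scalar.

**Lemma 5.** *Let $\xi=t\chi^2_n/(\chi^2_n+\chi^2_{N-n-m})$. For every event $E$ on which all singular values are less than $1$,*
$$P_t(E)=\mathbb E\big[\Pi_\xi(E);\ \xi<1\big].$$

*Proof.* Put $\alpha=(d-n-m-1)/2$. For an $n\times m$ matrix $G$ with $\|G\|_\infty<1$, put $M=I_m-G^\top G$. The corners of Haar matrices in $O(d)$ and $O(N)$ have densities proportional to $(\det M)^\alpha$ and $(\det M)^{\alpha+1/2}$, respectively [6, Chapter 7]. Below, $\propto$ hides only factors independent of $G$ and $t$.

We have
$$\det(I-\Lambda^{-1/2}G^\top G\Lambda^{-1/2})=t^{-1}\big(1+(t-1)v^\top M^{-1}v\big)\det M.$$
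So on $\{\|G\|_\infty<1\}$ the density of $G_0\Lambda^{1/2}$ is
$$f_t(G)\propto t^{-n/2-\alpha}(\det M)^\alpha\ \mathbb E_v\big(1+(t-1)v^\top M^{-1}v\big)^\alpha .$$
Substitute $v=M^{1/2}y/|M^{1/2}y|$. This map of the unit sphere has Jacobian $(\det M)^{1/2}(y^\top My)^{-m/2}$. With $x=|Gy|^2$ we have $y^\top My=1-x$ and $v^\top M^{-1}v=1/(1-x)$. Therefore
$$f_t(G)\propto(\det M)^{\alpha+1/2}\ \mathbb E_y\Big[t^{-n/2-\alpha}(t-x)^\alpha(1-x)^{-(d-n-1)/2}\Big].$$

The first factor is the density of the corner of $O(N)$. That law is invariant under right rotations, and under it $x$ has density proportional to $x^{n/2-1}(1-x)^{(d-n-1)/2}$ for each $y$. Hence
$$P_t(E)=z\int_0^1\Pi_x(E)\,t^{-n/2-\alpha}x^{n/2-1}(t-x)^\alpha\,dx,$$
with $z$ independent of $t$. At $t=1$ the total mass is one, so $1/z=\mathrm B(n/2,\alpha+1)$. The weight is then the density of $t$ times a $\mathrm{Beta}(n/2,\alpha+1)$ variable, which is the density of $\xi$. ∎

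**Lemma 6.** *Fix $\eta>0$. Let $n\to\infty$, $1\le t\le\theta/(1+\eta)$ and $m=\lceil(d-\sqrt{nd})/2\rceil$. For any randomized algorithm making $n$ adaptive queries $v\mapsto Bv$, the law of its output on the spiked input is contiguous to the law of its output on the null input.*

*Proof.* **Step 1: removing adaptivity.** This is a standard rotation argument; compare [17]. Fix the random seed, and assume without loss of generality that the queries are orthonormal. Let $R_i\in O(d)$ have the first $i$ queries as its first columns and depend only on the first $i-1$ answers.

We claim that $BR_i$ has the law of $B$. Indeed, $R_{i+1}=R_i\operatorname{diag}(I_i,O)$, where $O$ is a function of the first $i$ columns of $BR_i$. By induction, given these columns, the law of the remaining block is invariant under right rotations. This proves the claim.

So the answers are distributed as the first $n$ columns of $B$. That matrix is invariant under rotations on both sides, and can be generated from its singular values in the same way for both inputs. It remains to show that $P_t$ is contiguous to $P_*$.

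**Step 2: a Gaussian model.** Here $r=\sqrt{n/d}\le1/(1+2\eta)$. Thus $m$ and
$$d-n-m=\tfrac12d(1-r)(1+2r)+O(1)$$
are both of order $d$. Put
$$b=\frac{m+(t-1)n}{N-n}.$$
Since $m+(\theta-1)n=(d-n)/2+O(1)$, we have $0<b\le\frac12+o(1)$. Also $t-1\le(\theta-1)/(1+\eta)$ and $n(\theta-1)^2=d(1-r)^2/4$. The identity $(1-r)^2+(1-r^2)=2(1-r)$ now gives
$$(1+\eta)n(t-1)^2+(N-n)b^2\le\frac{d(1-r)^2}{4(1+\eta)}+\frac{d(1-r^2)}4+o(d)\le(1-\eta')m \tag{4}$$
for some $\eta'=\eta'(\eta)>0$ and all large $d$.

Let $y$ be a uniform unit vector in $\mathbb R^m$. Given $y$, let $Y$ be an $N\times m$ matrix with independent centered Gaussian rows. The first $n$ rows have covariance $I+(t-1)yy^\top$, and the others have covariance $I-byy^\top$. By (4) and Lemma 7 below, the law of $Y$ is contiguous to the standard Gaussian law.

Orthonormalize the columns of $Y$ by Gram–Schmidt, and let $G$ be the top $n$ rows of the result. For standard Gaussian $Y$, the singular values of $G$ have law $P_*$, and $G$ is independent of $|Ye_1|$.

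These singular values depend only on the column span of $Y$, so in the model above we may take $y=e_1$. The likelihood ratio of $Y$ is then a function of $|Ye_1|$ and $|Ge_1|$ alone. Consequently the singular values have law $\mathbb E\,\Pi_{\xi'}$, where
$$\xi'=\frac{t\chi_n^2}{t\chi^2_n+(1-b)\chi^2_{N-n}}$$
is distributed as $|Ge_1|^2$. We conclude that $\mathbb E\,\Pi_{\xi'}$ is contiguous to $P_*$.

**Step 3: comparing $\xi$ and $\xi'$.** The injective map $x\mapsto t(1-x)/x$ sends $\xi$ and $\xi'$ to
$$\frac{\chi^2_{N-n-m}}{\chi^2_n}+1-t\qquad\text{and}\qquad(1-b)\frac{\chi^2_{N-n}}{\chi^2_n}.$$
By Lemma 8 below, each is within $o(1)$ in total variation of a normal variable with standard deviation of order $dn^{-3/2}$. By the choice of $b$, both normal variables have mean $(1-b)(N-n)/n$, which is positive and of order $d/n$. So the law of $\xi$ is contiguous to that of $\xi'$, and $\mathbb P(\xi<1)\to1$.

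Suppose now that $P_*(E_d)\to0$. By Step 2, $\Pi_{\xi'}(E_d)\to0$ in probability. Hence $\Pi_\xi(E_d)\mathbf 1_{\{\xi<1\}}\to0$ in probability, and Lemma 5 gives
$$P_t(E_d)\le\mathbb E[\Pi_\xi(E_d);\ \xi<1]+\mathbb P(\xi\ge1)\to0 .\qquad∎$$

## 5. Main Results

### 5.1. Bound on the variance and the sharp sketch size

Put $s=d^{-1/p}\|\mathbf S\|_p$. For $p\ge2$, $v>0$ and $u_j=\lambda_j/\omega$, we have
$$\sum_{j:\,u_j>v}u_j^2\le v^2\sum_j(u_j/v)^p=v^2d\Big(\frac{s}{\omega v}\Big)^p. \tag{5}$$

**Theorem 1.** *For $p\ge2$, $p^4\le n\le d$ and every $B$,*
$$\operatorname{Var}H_p\le C\Big(\frac{p^9\,\theta^{2p}}{d^2}+\frac{p^3}{n}\Big)\operatorname{Tr}^2(\mathbf S^p).$$

*Proof.* In (2) take $K=p$ and $r=\sqrt{n/d}$, so that $u_0=1/\theta$. Define $\omega$ by $\omega^p=4p(p+1)^2(\theta s)^p$. By (3) and (5),
$$\sum_j\varphi(\lambda_j/\omega)\le dr^2+\frac{(p+1)^2u_0^2\,d}{4p(p+1)^2}\le\Big(1+\frac1p\Big)n .$$
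Apply Lemma 4 with $k=p$, and use $s^{2p}=S_p^2/d^2$ and $S_{2p}\le S_p^2$. ∎

**Theorem 2.** *Let $d\to\infty$, let the integer $p=p(d)$ tend to infinity, and fix $\delta\in(0,1)$. Put*
$$n_*=\frac d{(2d^{1/p}-1)^2}.$$

*(a) If $(1+\delta)n_*\le n\le d$, then $\sup_B\operatorname{Var}H_p/\operatorname{Tr}^2(\mathbf S^p)\to0$.*

*(b) If $n\le(1-\delta)n_*$, then no algorithm making $n$ adaptive queries $v\mapsto Bv$ estimates $\operatorname{Tr}\mathbf S^p$ within a fixed factor with probability tending to one uniformly over $d\times d$ matrices $B$.*

When $(1+\delta)n_*>d$, the upper bound is supplied by the fact that $d$ products determine $B$.

*Proof.* (a) The hypothesis gives $2d^{1/p}-1\ge\sqrt{1+\delta}$, so $p=O(\log d)$. Since $n\ge d^{1-2/p}/4$, we have $p^4/n\to0$. Also
$$2\theta-1\le\frac{2d^{1/p}-1}{\sqrt{1+\delta}}.$$
As $2d^{1/p}-1\ge d^{1/p}$, this yields $\theta\le(1-\delta')d^{1/p}$ for some $\delta'=\delta'(\delta)>0$. The first term in Theorem 1 is therefore at most $p^9(1-\delta')^{2p}$, which tends to zero.

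(b) Extra queries can be ignored, so take $n=\lfloor(1-\delta)n_*\rfloor$, which tends to infinity. As in (a), $\theta\ge(1+\eta)^2d^{1/p}$ for some $\eta=\eta(\delta)>0$. Apply Lemma 6 with $t=(1+\eta)d^{1/p}$. The null input has $S_p\le d$, and the spiked input has $S_p\ge(1+\eta)^pd$. An estimate within a fixed factor would distinguish them with probability tending to one, contradicting contiguity. ∎

### 5.2. The optimal approximation factor

Below the threshold, the noise in $H_p$ can exceed its mean. To obtain a guaranteed approximation, we also estimate from the data a scale $\omega$ at which Lemma 4 applies.

Let $p\in\mathbb N\cup\{\infty\}$. For $n$ and $p$ large, use (2) with
$$K=\min\{p,\lfloor n^{1/10}\rfloor\},\qquad r^2=(1-3/K)\,n/d .$$
Define $\Psi(u)=\sum_{k=0}^K\psi_ku^k$ by
$$\psi_0=\gamma^2,\qquad\psi_k=(1-\gamma)^2(k-1)-2\gamma(1-\gamma)\quad(1\le k<K),\qquad\psi_K=6(K+1)^2 .$$
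Let $\hat\omega$ be the largest positive solution of
$$\hat F(\omega):=d\psi_0+\sum_{k=1}^K\psi_kH_k\,\omega^{-k}=(1-1/K)\,n,$$
or zero if there is none. The estimator is
$$\hat E=(4K^2)^{1/K}\max\big\{\hat\omega,\ |H_K|^{1/K}\big\}.$$

**Theorem 3.** *Let $n\to\infty$ with $n\le d$, and let $p\to\infty$, where $p=\infty$ is allowed. Fix $\eta>0$ and put*
$$D=\max\Big\{1,\ \frac{1+\sqrt{d/n}}{2\,d^{1/p}}\Big\}.$$

*(a) With probability tending to one uniformly in $B$,*
$$\|B\|_{2p}^2\le\hat E\le(1+\eta)D\,\|B\|_{2p}^2 .$$

*(b) No algorithm making $n$ adaptive queries $v\mapsto Bv$ has this guarantee with $D/(1+\eta)$ in place of $(1+\eta)D$.*

*Proof.* (a) **Step 1: $\Psi$ majorizes $\varphi$.** We claim that for all $u\ge0$,
$$\varphi(u)+u^K\le\Psi(u)\le\varphi(u)+11(K+1)^2u^K. \tag{6}$$
It suffices to show that $|\varphi(u)-\sum_{k<K}\psi_ku^k|\le5(K+1)^2u^K$.

For $u\le K/(K+1)$ we have $\varphi(u)=(u-\gamma)^2/(1-u)^2$. The first $K$ Taylor coefficients of this function are $\psi_0,\dots,\psi_{K-1}$, and for $k\ge1$ the $k$-th has modulus at most $k$. The remainder is at most $\sum_{k\ge K}ku^k\le2(K+1)^2u^K$.

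For $u>K/(K+1)$ we have $u^k\le eu^K$ for $0\le k\le K$. Together with $\varphi\le(K+1)^2$, this bounds the difference by $\frac32e(K+1)^2u^K$. This proves (6).

**Step 2: a lower bound on $\hat\omega$.** Let $F(\omega)=\mathbb E\hat F(\omega)=\sum_j\Psi(\lambda_j/\omega)$. As $\omega\to\infty$, both $F$ and $\hat F$ tend to $d\gamma^2\le(1-3/K)n$. As $\omega\to0$, $F$ tends to infinity. Let $\omega_*$ be the largest solution of $F(\omega)=n$. By (6),
$$\sum_j\varphi(\lambda_j/\omega_*)\le n,\qquad S_K\le n\,\omega_*^K. \tag{7}$$

So Lemma 4 applies at $\omega_*$. Each eigenvalue in the sum of that lemma satisfies $(\lambda_j/\omega_*)^k\le e(\lambda_j/\omega_*)^K$. By (7), the sum is at most $e^2n^2\omega_*^{2k}$, and hence $\operatorname{Var}H_k\le CK^3n\,\omega_*^{2k}$ for $k\le K$. Since $\sum_k|\psi_k|\le CK^2$,
$$\mathbb E\sup_{\omega\ge\omega_*}|\hat F(\omega)-F(\omega)|\le CK^{7/2}\sqrt n .$$
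Lemma 4 also gives $\operatorname{Var}H_K\le CK^3(\omega_*^{2K}+S_K^2/n)$. By the Markov and Chebyshev inequalities, with probability at least $1-Cn^{-1/20}-C/K$,
$$\sup_{\omega\ge\omega_*}|\hat F(\omega)-F(\omega)|<\frac nK,\qquad|H_K-S_K|\le K^2\omega_*^K+\tfrac12S_K. \tag{8}$$

Assume (8). Then $\hat F(\omega_*)>(1-1/K)n$. It follows that $\hat\omega\ge\omega_*$, and therefore $F(\hat\omega)>(1-2/K)n$.

**Step 3: an upper bound on $\hat\omega$.** Note that $D\|\mathbf S\|_p=\max\{\|\mathbf S\|_p,\theta s\}$. Let $\omega\ge(1+\eta)D\|\mathbf S\|_p$, and put
$$u_j=\lambda_j/\omega\le1,\qquad\beta=(1+\eta)^{1/3},\qquad v=u_0/\beta .$$
Since $u_0\theta\to1$, we have $s/(\omega v)\le1/\beta$ for large $K$.

By (3) and (6), an index with $u_j\le v$ satisfies $\Psi(u_j)\le r^2+44(K+1)^2r^2\beta^{-K}$. An index with $u_j>v$ satisfies $\Psi(u_j)\le r^2+12(K+1)^2u_j^2$. By (5), the squares $u_j^2$ of the latter kind sum to at most $4r^2d\beta^{-K}$; if $p=\infty$, there are none. Thus, for large $K$,
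$$F(\omega)\le dr^2\big(1+92(K+1)^2\beta^{-K}\big)\le(1-2/K)\,n .$$
Comparing with Step 2, we obtain
$$\omega_*\le\hat\omega\le(1+\eta)D\|\mathbf S\|_p .$$

**Step 4: conclusion.** By (8), $S_K\le2(|H_K|+K^2\hat\omega^K)\le\hat E^K$. Hence $\|\mathbf S\|_p\le\|\mathbf S\|_K\le\hat E$.

In the other direction, $|H_K|\le K^2\omega_*^K+\frac32S_K$. If $K=p$, then $S_K^{1/K}=\|\mathbf S\|_p$. Otherwise $K=\lfloor n^{1/10}\rfloor$, and (7) gives $S_K^{1/K}\le(1+o(1))\omega_*$. In both cases $\hat E\le(1+o(1))(1+\eta)D\|\mathbf S\|_p$. Since $\eta$ is arbitrary, (a) follows.

(b) We may assume $D\ge1+\eta$, since otherwise the required interval is empty. Then $D=\theta d^{-1/p}$. Apply Lemma 6, with $\eta/2$ in place of $\eta$, to $t=\theta/(1+\eta/2)>1$. A successful output on the null input is at most $d^{1/p}D/(1+\eta)=\theta/(1+\eta)<t$. A successful output on the spiked input is at least $t$. This contradicts contiguity. ∎

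### 5.3. The cost of discarding the sketching matrix

**Theorem 4.** *Consider estimators that observe only $B\mathbf X^\top$ and the dimensions.*

*(a) Under the hypotheses of Theorem 3, the optimal approximation factor in the sense of that theorem is $\max\{1,2\theta d^{-1/p}\}$.*

*(b) Let $p,d\to\infty$ and fix $\delta\in(0,1)$. If $n\le(1-\delta)d/(d^{1/p}-1)^2$, where $n>d$ is allowed, then $\operatorname{Tr}\mathbf S^p$ cannot be estimated within a fixed factor with probability tending to one uniformly in $B$.*

Note that $d/(d^{1/p}-1)^2>4n_*$ for all $p$ and $d\ge2$.

*Proof.* For the upper bound in (a), take $\gamma=0$ and $u_0=r/(1+r)$ in (2), and replace each $H_k$ by $U_{k,0}$. Properties (3) and the bound on $\operatorname{Var}U_{k,\gamma\omega}$ in Lemma 4 hold with the same proofs. Now $2\theta u_0\to1$, so Steps 1–4 above apply with $2\theta$ in place of $\theta$.

For the lower bounds, compare $B=I_d$ with $B=(I_d+(t-1)yy^\top)^{1/2}$, where $y$ is a uniform unit vector. By Lemma 7 with $m=d$ and $n'=0$, the second sketch is contiguous to the first whenever $n\to\infty$ and $\limsup n(t-1)^2/d<1$.

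For (a), take $t=2\theta/(1+\eta/2)$ and argue as in Theorem 3(b). For (b), take $n$ as large as allowed and $t-1=(1+\eta)(d^{1/p}-1)$, with $(1+\eta)^2(1-\delta)<1$. Then
$$t^p/d\ge1+\eta p\,(1-d^{-1/p})\to\infty,$$
and we argue as in Theorem 2(b). ∎

We close with the two auxiliary lemmas used above. The first is an instance of the conditional second moment method; see [16].

**Lemma 7.** *Fix $\eta,\eta'>0$, and let $n,m\to\infty$, $a\ge0$ and $0\le b<1$. Let $y$ be a uniform unit vector in $\mathbb R^m$. Given $y$, let $Y$ have independent centered Gaussian rows, $n$ of them with covariance $I+ayy^\top$ and $n'$ with covariance $I-byy^\top$. If*
$$L:=(1+\eta)na^2+n'b^2\le(1-\eta')m,$$
*then the law of $Y$ is contiguous to the standard Gaussian law.*

*Proof.* Write the first $n$ rows as a standard Gaussian matrix plus $\sqrt a\,gy^\top$, with $g\sim N(0,I_n)$. Condition on $\{|g|^2\le(1+\eta)n\}$, whose probability tends to one. It suffices to bound the second moment of the resulting likelihood ratio.

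Let $(g',y')$ be an independent copy of $(g,y)$, and put $\tau=\langle y,y'\rangle$. Gaussian integration shows that the second moment is at most $1+o(1)$ times
$$\mathbb E\Big[e^{a\tau\langle g,g'\rangle}\mathbf 1_{\{|g|^2\le(1+\eta)n\}}(1-b^2\tau^2)^{-n'/2}\Big]\le\mathbb E\Big[e^{(1+\eta)na^2\tau^2/2}(1-b^2\tau^2)^{-n'/2}\Big]\le\mathbb E(1-\tau^2)^{-L/2}.$$
The last step uses $e^x\le(1-x)^{-1}$ and $1-b^2x\ge(1-x)^{b^2}$ for $0\le x<1$. Since $\tau^2\sim\mathrm{Beta}(\frac12,\frac{m-1}2)$, the right side equals
$$\frac{\mathrm B(\frac12,\frac{m-1-L}2)}{\mathrm B(\frac12,\frac{m-1}2)}=(1+o(1))\Big(1-\frac Lm\Big)^{-1/2},$$
which is bounded. ∎

**Lemma 8.** *Let $k,n\to\infty$ and $\varepsilon=\sqrt{2/k+2/n}$. Then*
$$\frac1\varepsilon\Big(\frac{\chi_k^2/k}{\chi^2_n/n}-1\Big)$$
*converges to $N(0,1)$ in total variation.*

*Proof.* By Stirling's formula, the density of $\sqrt{k/2}\,\log(\chi^2_k/k)$ converges pointwise to the standard normal density. By Scheffé's lemma, the convergence holds in total variation. By independence, the same is true of $W=\varepsilon^{-1}\big(\log(\chi_k^2/k)-\log(\chi^2_n/n)\big)$.

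The variable in the statement is $(e^{\varepsilon W}-1)/\varepsilon$. When $W$ is replaced by an exactly normal variable, the density of this expression converges pointwise to the standard normal density, and Scheffé's lemma applies again. ∎
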